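# NEAR-OPTIMAL ACCELERATION UNDER A VARYING PRECONDITIONER

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

We study smooth convex minimization when the $n$-th query returns only $P_n\nabla f(x)$, where $P_n$ is an unknown, adaptively chosen preconditioner with spectrum in $[1/K,1]$. We prove that if the preconditioners are nonincreasing, a randomized method attains Nesterov's rate up to a polylogarithmic factor. The bound is independent of the dimension and does not assume bounded iterates or gradients. If the preconditioner may also grow by a factor $e^\eta$ per query, the error after $T$ queries is $\tilde O((1+\eta T)/T^2)$. A lower bound of order $(1+\eta T)^\gamma/T^2$, with $\gamma>0$ for every $K>1$ and $\gamma\to1$ as $K\to\infty$, shows that $\eta\approx1/T$ is the critical rate of variation. Finally, for diagonal preconditioners and quadratic costs, we recover Nesterov's rate up to logarithms with no restriction on the variation.

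## 1 INTRODUCTION

Momentum and adaptive preconditioning are routinely used together. The paper *A Preconditioned Accelerated Stochastic Gradient Descent Algorithm* (PA-SGD) combines them by feeding $P_n\nabla f$ to Nesterov's method, for a generic bounded preconditioner $P_n$. Its key assumption limits how fast $P_n$ may grow. Its analysis, however, assumes bounded iterates and geometrically vanishing momentum, and gives an unaccelerated rate. This leaves two questions. Does such a growth condition permit acceleration, and is it the right condition?

These questions are trivial if the optimizer can invert or freeze $P_n$. We therefore give it only what the PA-SGD recursion uses, the preconditioned gradient at the queried point. An outer momentum loop wrapped around an adaptive optimizer is in the same position. Suppose that $K^{-1}I\preceq P_n\preceq I$ and $P_{n+1}\preceq e^\eta P_n$. For $L$-smooth convex costs and initial distance $R$, we show that the best worst-case error of a randomized linear-span method lies between

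$$c\,\frac{LR^2}{T^2}(1+\eta T)^{\gamma}\qquad\text{and}\qquad C\,\frac{LR^2}{T^2}(1+\eta T)(\log eT)^{O(\log 2K)}$$

for every positive $\gamma<\frac2\pi\arcsin\frac{K-1}{K+1}$. The constants depend only on $K$ and $\gamma$. Thus, for each $K>1$, Nesterov's rate survives up to polylogarithmic factors exactly when $\eta T$ is at most polylogarithmic. The PA-SGD condition corresponds to $\eta\asymp1/T$, so it sits at this threshold.

The main difficulty is already present when $\eta=0$. In dimension $d$, a bounded monotone preconditioner can drop by a constant factor in a new direction at each of $d$ queries. Regret analyses pay for this with a diameter and a trace (Duchi et al., 2011; Reddi et al., 2018). Accelerated variable-metric analyses require summable relative changes (Bonettini et al., 2016). Accelerated adaptive methods build their own preconditioner and use it explicitly (Ene et al., 2021; Kovalev, 2026). In work on changing gossip matrices, the current matrix can be applied to any vector (Metelev et al., 2023; Dvinskikh et al., 2026).

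One can instead regard a multiple of $P_n\nabla f$ as a gradient with relative error $(K-1)/(K+1)$. The guarantees of Kornilov et al. (2023) and Vasin et al. (2025) are not accelerated at a constant error level, and Vasin & Gasnikov (2026) show that such an error rules out the rate $O(T^{-2})$. Knyazev & Lashuk (2007) give a related negative result for conjugate gradients. Our upper bound shows that monotonicity overcomes this obstacle up to logarithms. The new part of our lower bound is that the obstacle persists for slowly varying preconditioners fixed in advance.

Section 2 describes the model and the algorithm, and Section 3 proves the upper bound. Section 4 proves the lower bound and treats diagonal preconditioners. Section 5 lists what remains open.

## 2 THE REPLAY ALGORITHM

A decreasing preconditioner is harmless when the current $P_n$ multiplies the whole accumulated gradient, as in dual averaging (Duchi et al., 2011). We imitate this by querying old points again, which we call *replay*. Replaying the entire history at every iteration is too expensive. We therefore compress long runs into single points and nest the construction to depth $O(\log\log T)$.

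### 2.1 CONVERGENCE ASSUMPTIONS

The $n$-th oracle call, at a point $x\in\mathbb R^d$, returns $P_n\nabla f(x)$. The symmetric matrix $P_n$ may depend on all queries up to and including the $n$-th, but not otherwise on the algorithm's random choices. We assume

$$K^{-1}I\preceq P_n\preceq I,\tag{A1}$$

$$f\text{ is convex and }L\text{-smooth},\qquad\|x_0-x^*\|\le R\ \text{ for a minimizer }x^*,\tag{A2}$$

$$P_{n+1}\preceq e^{\eta}P_n,\qquad0\le\eta\le1.\tag{A3}$$

The numbers $K,L,\eta$ are known. Assumption (A3) does not limit decreases. We write $f^*=f(x^*)$ and $\|v\|_P^2=\langle v,Pv\rangle$.

Until Theorem 7 we take $\eta=0$, $K$ an integer, and $P_0=I$. For a stretch of consecutive calls, let $P^-$ be the preconditioner just before it and $P^+$ the one at its end. We call $P^--P^+$ its *drop*.

### 2.2 STEP DESIGN

An **$(H,C,T)$-step** is a randomized routine that takes $x,q\in\mathbb R^d$, makes at most $T$ calls, and returns a point $y$ with the following property. Conditionally on the past, for every vector $b$ fixed when the routine starts,

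$$\mathbb E\big[\langle\nabla f(y)-b,\,y-x\rangle+H\|\nabla f(y)-b\|^2\big]\le CH\,\mathbb E\mathcal E,\qquad\mathcal E=\|P^-b-q\|^2+\|b\|^2_{P^--P^+}.\tag{1}$$

For $b=q=0$, this is the progress condition of accelerated proximal methods with step size $H$ (cf. Monteiro & Svaiter, 2013). In general, $q$ is an observable substitute for the unobservable linear tilt $b$.

The **basic step** obtains the answer $w$ at $x$ and returns $y=x-(w-q)/(2L)$.

The **lift** turns an $(H,C,T)$-step, with integer $C\ge K$, into a longer step. Put $M=1440KC$, choose an integer $N\ge M^2$, and define

$$s_t=\sin^2\frac{\pi t}{2N},\qquad a_t=s_t-s_{t-1},\qquad\lambda_j=\frac1{1-s_j}-\frac1{1-s_{j-1}}\quad(1\le j<N).$$

Let $M_t=M$ for $t>N-M$ and $M_t=1$ otherwise. Set

$$p_t=\frac{M}{3M_t(N-t+1)^2},\qquad h=\frac{N^2H}{120},\qquad h_t=h\Big(2-s_{t-1}+\sum_{t<j\le N}p_j\Big).$$

Given $x,q$, put $y_0=x$. For $t=1,\dots,N$, draw a uniform integer from $\{1,\dots,M_t\}$, perform the following *trial* that many times, and keep only the last result.

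1. Draw a uniform integer from $\{1,\dots,N^3\}$ and sweep through the queries $y_1,\dots,y_{t-1}$ that many times. Let $w_1,\dots,w_{t-1}$ be the answers in the last sweep.
2. Define $q_t$ and $x_t$ by
$$q_t=(1-s_{t-1})\Big(q+\sum_{j<t}\lambda_jw_j\Big),\qquad s_t(x_t-x)=s_{t-1}(y_{t-1}-x)-2h_ta_t(q_t-q).\tag{2}$$
3. Run the given step on $(x_t,q_t)$ to obtain $y_t$.

The lift returns $y_N$. All random draws are independent. The schedule begins like Nesterov's method and ends like the gradient-norm method of Kim & Fessler (2021). Wrapping an accelerated loop around an inexact proximal step follows Lin et al. (2015).

Finally, let $\Lambda=4000K$. For real $T\ge1$, the routine $\mathrm{STEP}(T)$ is the basic step if $T<\Lambda^{40}$. Otherwise it is the lift of $\mathrm{STEP}(T/(4N))$ with $N=\lfloor(T/4)^{1/5}\rfloor$.

## 3 CONVERGENCE PROPERTIES

Proof outline: we show that a lift multiplies $H$ by order $N^2$ while using at most $2N$ inner steps. Random repetition controls the drops during the retained trials and sweeps. An energy that is monotone in the preconditioner absorbs the other drops.

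If $0\preceq\Delta\preceq I$, then $\|\Delta v\|^2\le\|v\|_\Delta^2$. In particular,

$$\|Pb-q\|^2\le2\mathcal E\qquad\text{whenever }P^+\preceq P\preceq P^-.\tag{3}$$

**Lemma 1.** *Suppose a block of calls is repeated $J$ times, where $J$ is uniform on $\{1,\dots,Q\}$ and affects the repetitions only by ending them. Let $\Delta$ be the drop of the last repetition. Then $\mathbb E\|v\|_\Delta^2\le\|v\|^2/Q$ for every $v$ fixed beforehand.*

*Proof.* Couple the process with a run of all $Q$ repetitions that is independent of $J$. The oracle sees the same queries during the first $J$ repetitions. The $Q$ drops of the full run sum to at most $I$, and $\Delta$ is a uniformly chosen one of them. ∎

**Property 2.** *The basic step is a $(\frac1{4KL},4K^2,1)$-step.*

*Proof.* Write $P=P^+$, $z=w-q$ and $g=\nabla f(y)-b$. Then
$$Pg-z=P(\nabla f(y)-\nabla f(x))-(Pb-q).$$
Smoothness, (A1) and (3) give $\|Pg-z\|^2_{P^{-1}}\le\frac12\|z\|^2_{P^{-1}}+4K\mathcal E$. Hence
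$$2\langle g,z\rangle=\|g\|_P^2+\|z\|_{P^{-1}}^2-\|Pg-z\|_{P^{-1}}^2\ge\|g\|^2/K-4K\mathcal E.$$
Substituting $y-x=-z/(2L)$ proves (1). ∎

Now fix one execution of a lift and a vector $b$. The symbols $P^\pm$ and $\mathcal E$ refer to this whole execution, while quantities indexed by $t$ refer to retained trials. Put

$$g_t=\nabla f(y_t),\qquad b_t=(1-s_{t-1})\Big(b+\sum_{j<t}\lambda_jg_j\Big)\quad(t\le N),\qquad b_{N+1}=g_N,$$

$$m_t=b_{t+1}-b,\qquad v_t=\frac{g_t-b_t}{1-s_{t-1}},\qquad u_t=a_tv_t,\qquad U=\sum_{t=1}^N\|u_t\|^2.$$

Direct substitution gives $m_0=0$, $m_t=m_{t-1}+u_t$ and $m_N=g_N-b$. The parameters satisfy

$$a_t^2\le\frac{\pi^2}{N^2}s_t(1-s_{t-1}),\qquad\frac1{1-s_{t-1}}\le\frac{N^2}{(N-t+1)^2},\qquad\sum_tp_t\le1,\qquad h\le h_t\le3h.\tag{4}$$

For the first bound, let $\phi_t=\pi t/(2N)$. Then $a_t=\sin(\phi_t-\phi_{t-1})\sin(\phi_t+\phi_{t-1})$, and the second factor is at most $2\sin\phi_t\cos\phi_{t-1}$. The second bound uses $\sin\phi\ge2\phi/\pi$. The last two use $\sum_{k\ge1}k^{-2}\le2$ and $\sum_{k>M}k^{-2}\le1/M$.

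**Property 3.** *On every sample path,*
$$\langle m_N,y_N-x\rangle\le\sum_ts_t\langle v_t,y_t-x_t\rangle-2\sum_th_t\langle u_t,q_t-q\rangle.$$

*Proof.* Let $D_t=\sum_{j<t}\lambda_j\big[f(y_t)-f(y_j)-\langle g_j,y_t-y_j\rangle\big]\ge0$, with $D_0=0$. Convexity gives $f(y_t)-f(y_{t-1})\le\langle g_t,y_t-y_{t-1}\rangle$. Since $\sum_{j<t}\lambda_j=s_{t-1}/(1-s_{t-1})$,
$$D_t-D_{t-1}\le\Big\langle\sum_{j<t}\lambda_j(g_t-g_j),\,y_t-y_{t-1}\Big\rangle=\langle s_{t-1}v_t-m_{t-1},\,y_t-y_{t-1}\rangle.$$
The increment of $D_t+\langle m_t,y_t-x\rangle$ is therefore at most $\langle v_t,\,s_t(y_t-x)-s_{t-1}(y_{t-1}-x)\rangle$. Sum over $t$ and use (2). ∎

Let $P_t'$ and $P_t''$ be the preconditioners just before and at the end of the retained inner step. Define

$$e_t=P'_tb-q,\qquad\omega_{tj}=(1-s_{t-1})\lambda_j,\qquad r_t=\sum_{j<t}\omega_{tj}(w_j-P'_tg_j).$$

Then $\|e_t\|^2\le2\mathcal E$ by (3), and (2) gives

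$$q_t-P'_tb_t=r_t-(1-s_{t-1})e_t,\qquad q_t-q=P'_tm_{t-1}+s_{t-1}e_t+r_t.\tag{5}$$

**Property 4.** *The replay errors satisfy $\sum_t\mathbb E\|r_t\|^2\le2\,\mathbb E\mathcal E+8\,\mathbb EU/N$.*

*Proof.* Let $\Delta_t$ be the drop of the retained sweep. Then $w_j-P'_tg_j=\Delta_{tj}g_j$ for some $0\preceq\Delta_{tj}\preceq\Delta_t$. Since $\sum_j\omega_{tj}\le1$,
$$\|r_t\|\le\|b\|_{\Delta_t}+\sum_{j<t}\omega_{tj}\|g_j-b\|_{\Delta_t}.$$
The sweeps are disjoint in time, so $\sum_t\|b\|^2_{\Delta_t}\le\mathcal E$.

Next, $g_j-b=m_{j-1}+(1-s_{j-1})u_j/a_j$ and $\omega_{tj}\le a_j/(1-s_{j-1})$. Hence $\sum_{j<t}\omega_{tj}\|g_j-b\|\le2\sum_{j<t}\|u_j\|$. Apply Lemma 1 and Minkowski's inequality conditionally on the past before the sweeps. The last sum in the display then has second moment at most $4N\,\mathbb EU/N^3$. Squaring and summing over $t$ proves the claim. ∎

**Property 5.** *On every sample path,*
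$$-2\sum_th_t\langle u_t,q_t-q\rangle\le h\Big[6U+3\sum_t\|r_t\|^2+51K\mathcal E-\frac1{2K}\Big(\|m_N\|^2+\sum_tp_t\|m_{t-1}\|^2\Big)\Big].$$

*Proof.* Define $k_0=0$ and
$$\begin{aligned}k_t&=\|m_t+s_tb\|_{P'_t}^2-2s_t\langle m_t,q\rangle-s_t^2\|b\|^2_{P^-}\\&=\|m_t\|^2_{P'_t}+2s_t\langle m_t,e_t\rangle-s_t^2\|b\|^2_{P^--P'_t}.\end{aligned}$$
By the first form, replacing $P'_{t-1}$ with $P'_t$ can only decrease $k_{t-1}$. After this replacement, the second form and (5) give
$$k_t-k_{t-1}\le2\langle u_t,q_t-q-r_t\rangle+\|u_t\|^2+2a_t\langle m_t,e_t\rangle.$$
Consequently,
$$-2\langle u_t,q_t-q\rangle\le k_{t-1}-k_t+2\|u_t\|^2+\|r_t\|^2+2a_t\|m_t\|\|e_t\|.\tag{6}$$

The second form also gives $k_t\ge\|m_t\|^2/(2K)-5K\mathcal E$. With $p_{N+1}=0$, summation by parts yields
$$\begin{aligned}\sum_th_t(k_t-k_{t-1})&=hk_N+h\sum_t(a_t+p_{t+1})k_t\\&\ge\frac h{2K}\Big(\|m_N\|^2+\sum_t(a_t+p_{t+1})\|m_t\|^2\Big)-15Kh\mathcal E.\end{aligned}$$
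Multiply (6) by $h_t\le3h$ and sum. To finish, use $6\|m_t\|\|e_t\|\le\|m_t\|^2/(2K)+36K\mathcal E$ and $\sum_ta_t=1$. ∎

**Property 6.** *The lift of an $(H,C,T)$-step is a $\big(\frac{N^2H}{240K},\,4000KC,\,2N(T+N^4)\big)$-step.*

*Proof.* There are at most $N+M^2\le2N$ trials, each with at most $T+N^4$ calls.

Apply (1) to the retained inner step, with tilt $b_t$. By (5), its error term satisfies
$$\mathcal E_t=\|P'_tb_t-q_t\|^2+\|b_t\|^2_{P'_t-P''_t}\le6\mathcal E+2\|r_t\|^2+2\|m_{t-1}\|^2_{P'_t-P''_t}.$$
The vector $m_{t-1}$ is fixed before the trials begin. By Lemma 1, the last term has expectation at most $2\,\mathbb E\|m_{t-1}\|^2/M_t$.

Multiply the inner inequality by $s_t/(1-s_{t-1})$. Using (4) and $N^2H/\pi^2\ge12h$, we get
$$\mathbb E\,s_t\langle v_t,y_t-x_t\rangle\le-12h\,\mathbb E\|u_t\|^2+\frac{120Ch}{(N-t+1)^2}\,\mathbb E\mathcal E_t.$$
Summing over $t$,
$$\mathbb E\sum_ts_t\langle v_t,y_t-x_t\rangle\le h\,\mathbb E\Big[-12U+1440C\mathcal E+240C\sum_t\|r_t\|^2+\frac{720C}M\sum_tp_t\|m_{t-1}\|^2\Big].$$
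Insert this and Property 5 into Property 3. The sums involving $p_t$ cancel because $720C/M=1/(2K)$. Since $C\ge K\ge1$,
$$\mathbb E\Big[\langle m_N,y_N-x\rangle+\frac h{2K}\|m_N\|^2\Big]\le h\,\mathbb E\Big[-6U+1491C\mathcal E+243C\sum_t\|r_t\|^2\Big].$$
By Property 4 and $N\ge324C$, the right side is at most $2000Ch\,\mathbb E\mathcal E$. As $m_N=\nabla f(y_N)-b$, this is (1) with the stated constants. ∎

**Theorem 7.** *Under (A1)–(A3), for every integer $T\ge1$, there is a randomized method that makes at most $T$ calls and returns $y$ with*
$$\mathbb Ef(y)-f^*\le C_K\,LR^2\Big(\frac1{T^2}+\frac\eta T\Big)(\log eT)^{c_K}.$$
*Here $C_K$ depends only on $K$, and $c_K=O(\log2K)$.*

*Proof.* First let $\eta=0$. We check inductively that $\mathrm{STEP}(T)$ is well defined. At a lift, put $T'=T/(4N)$. Then $N\ge T^{1/5}/3$ and $N^4\le T'\le T^{4/5}$, so the lift uses at most $4NT'=T$ calls.

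Suppose $\mathrm{STEP}(T')$ contains $j$ nested lifts. Its constant is $C=4K^2\Lambda^j$, and $T\ge\Lambda^{40(5/4)^j}$. Therefore
$$N\ge\Lambda^{8+2j}/3\ge\Lambda^{2j+6}\ge M^2,$$
as required.

The ratio $H/T^2$ is at least $\Lambda^{-81}/L$ at the bottom of the recursion. Each lift divides it by $3840K\le\Lambda$, and there are at most $1+5\log\log eT$ lifts. Thus $\mathrm{STEP}(T)$ has
$$H(T)\ge\frac{T^2}{L\Lambda^{82}(\log eT)^{5\log\Lambda}}.\tag{7}$$

For general $\eta$, let $S=\min(T,\lfloor1/\eta\rfloor)$, with $S=T$ if $\eta=0$. During each run of $\mathrm{STEP}(S)$, multiply the $i$-th answer by $e^{-\eta i}$. The rescaled preconditioners are nonincreasing and satisfy (A1) with $\lceil3K\rceil$ in place of $K$. Use that constant and take $q=b=0$. Then $\mathcal E=0$, so with $H=H(S)$,
$$\mathbb E\big[\langle\nabla f(y),y-x\rangle+H\|\nabla f(y)\|^2\big]\le0.\tag{8}$$

Make $\ell=\lfloor T/S\rfloor$ runs. Put $y_0=x_0$, and let the $k$-th run map
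$$x_k=\frac{(k-1)^2y_{k-1}+(2k-1)x_0}{k^2}$$
to $y_k$. With $g_k=\nabla f(y_k)$, convexity gives
$$k^2(f(y_k)-f^*)-(k-1)^2(f(y_{k-1})-f^*)\le k^2\langle g_k,y_k-x_k\rangle+2kR\|g_k\|.$$
By (8), the expectation of the right side is at most $\mathbb E[2kR\|g_k\|-k^2H\|g_k\|^2]\le R^2/H$. Hence $\mathbb Ef(y_\ell)-f^*\le R^2/(\ell H)$. The theorem follows from (7), $\ell\ge T/(2S)$ and $1/S\le1/T+2\eta$. ∎

**Corollary 1.** *Assume (A1), (A2) and the PA-SGD condition that $n^{-c}P_n$ is nonincreasing, where $0<c<1$. Then expected error $O_K(LR^2(\log eT)^{c_K}/T^2)$ is attainable with $T$ calls.*

*Proof.* For $T\ge2$, discard the first $\lceil T/2\rceil$ calls. The remaining ones satisfy (A3) with $\eta=2/T$. For $T=1$, return $x_0$. ∎

**Corollary 2.** *Assume (A1)–(A3), and let $f$ be $\mu$-strongly convex with $\kappa=L/\mu$. For $\varepsilon\le1/2$, the expected gap can be reduced to $\varepsilon(f(x_0)-f^*)$ with*
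$$O_K\big((\sqrt\kappa+\eta\kappa)(\log e\kappa)^{c_K}\log(1/\varepsilon)\big)$$
*calls.*

*Proof.* Iterate the rescaled $\mathrm{STEP}(S)$ with $S=\min(\lceil\sqrt\kappa\rceil,\lfloor1/\eta\rfloor)$. By (8), convexity and $\|\nabla f\|^2\ge2\mu(f-f^*)$, each run divides the expected gap by at least $1+2\mu H(S)$. Now apply (7). ∎

## 4 SHARPNESS AND THE DIAGONAL CASE

### 4.1 THE CRITICAL RATE OF VARIATION

A *linear-span method* keeps its queries and output in $x_0$ plus the span of the earlier answers. Its coefficients may be random and may use arbitrary side information. PA-SGD and the method of Theorem 7 belong to this class.

**Theorem 8.** *Let $K>1$ and $0<\gamma<\frac2\pi\arcsin\frac{K-1}{K+1}$. There is $c=c(K,\gamma)>0$ with the following property. Let $T\ge1$ and $0<\eta\le1$, and consider a linear-span method or an arbitrary deterministic method, even one that sees function values. Then there are a quadratic $f$ and a fixed sequence $P_n$ satisfying (A1), (A2) and $e^{-\eta}P_n\preceq P_{n+1}\preceq e^\eta P_n$, for which the output $y$ after $T$ calls obeys*
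$$f(y)-f^*\ge c\,LR^2(1+\eta T)^\gamma/T^2.$$

*Proof.* We compose Nesterov's (2004) tridiagonal quadratic with a long-range filter. The preconditioners will hide the filter from the method.

Put $m=2T+1$, $\beta=\gamma/2$, $\delta=\frac{K-1}{K+1}$, $\epsilon=(\delta-\sin\pi\beta)/3>0$ and $W=\lceil K/\eta\rceil$. For a small constant $c_0\le1/2$, let $\tau=c_0/W$ and $\tau'=\min(\tau,1/T)$. On the closed unit disc define
$$\zeta(z)=\frac{1-(1-\tau)z}{1-(1-\tau')z},\qquad u(z)=\zeta(z)^\beta.$$

*The filter.* Let $z=e^{i\theta}$ with $|\theta|\le\pi$. The numerator and denominator of $\zeta$ have arguments of the same sign in $(-\pi/2,\pi/2)$, so $|\arg u|\le\pi\beta/2$. We also have $|1-z||\zeta|\le4$ and $|\zeta|^{-1}\le(1+T|1-z|)/(\tau T)$. Since $u=1$ when $\tau T\le1$,
$$|1-z||u|\le4,\qquad|u|^{-2}\le2\max(1,\tau T)^{-\gamma}(1+T^2|1-z|^2).\tag{9}$$
Furthermore, $|\zeta-1|\le\pi\tau/|\theta|$ and $|u-1|\le6\min(|\zeta-1|,|\zeta-1|^\beta)$. Integrating against normalized arc length gives $\|u-1\|^2_{L^2}=O(\tau/(1-2\beta))$. Fix $c_0=c_0(K,\gamma)$ so that $W\|u-1\|^2_{L^2}\le\epsilon^2$.

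Let $\hat G$ be the lower triangular convolution operator on $\ell^2(\mathbb Z)$ with symbol $u$. Let $G$ be its section on the indices $1,\dots,m$. Write $V_s$ for the span of the first $s$ coordinate vectors, and $\Pi$ for orthogonal projection.

For $v\in V_s$, Parseval's identity gives
$$\langle\hat Gv,\hat G^\top v\rangle\ge\cos(\pi\beta)\,\|\hat Gv\|\,\|\hat G^\top v\|.$$
The supports of these two vectors meet only in $\{1,\dots,s\}$. Thus $\|\Pi_{V_s}Gv\|\ge\cos(\pi\beta)\|Gv\|$. As $GV_s$ and $V_s$ have equal dimension,
$$\|\Pi_{GV_s}-\Pi_{V_s}\|\le\sin\pi\beta.\tag{10}$$
This is the classical angle estimate of Helson & Szegő (1960).

*The preconditioners.* For $0\le s\le T$, let $Y_s$ be the matrix whose $j$-th column is zero for $j\le s$, that of $G$ for $s<j\le s+W$, and that of $I$ for $j>s+W$. Bounding by the Frobenius norm gives $\|Y_s-(I-\Pi_{V_s})\|\le\epsilon$. Together with (10), this shows that
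$$B_s=\Pi_{GV_s}+Y_sY_s^\top\quad\text{satisfies}\quad\|B_s-I\|\le\sin\pi\beta+3\epsilon=\delta.$$
By triangularity, $B_sV_n\subseteq GV_n$ whenever $s\le n\le s+W$. Define
$$\bar B_n=\frac1W\sum_{s=n-W+1}^nB_{\max(s,0)},\qquad P_n=(1-\delta)\bar B_n^{-1}.$$
Then (A1) holds. Also $\|\bar B_{n+1}-\bar B_n\|\le2\delta/W\le(1-\delta)\eta$, which gives the two-sided bound on the variation. Since $\bar B_n$ is invertible and maps $V_n$ into $GV_n$,
$$P_nGV_n=V_n.\tag{11}$$

*The cost.* Let $x_0=0$ and $f(x)=F(G^\top x)$, where
$$F(v)=\tfrac12\Big(v_1^2+\sum_{j<m}(v_j-v_{j+1})^2+v_m^2\Big)-v_1.$$
By (9) and $\|u\|_{L^2}\le2$, the function $f$ is $20$-smooth. If $x\in V_{n-1}$, then $\nabla f(x)\in GV_n$, so the $n$-th answer lies in $V_n$ by (11). A linear-span method therefore returns a point of $V_T$. The minimum of $f$ on $V_k$ is $-k/(2k+2)$, so the gap is at least $1/(4T+4)$.

The minimizer of $F$ is the restriction to $1,\dots,m$ of the sequence $v_j=(1-|j|/(m+1))_+$ on $\mathbb Z$. By triangularity, $x^*$ is the restriction of $\hat G^{-\top}v$. Parseval's identity and (9) give
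$$\|x^*\|^2\le16\,T\max(1,\tau T)^{-\gamma}.$$
Since $\tau\ge c_0\eta/(2K)$, rescaling to the prescribed $L$ and $R$ proves the bound.

*Deterministic methods.* We use the standard resisting oracle in dimension $m+T+1$. Replace $f$ by $f(O^\top x)$ and $P_n$ by $OP_nO^\top+I-OO^\top$, where $O$ has $m$ orthonormal columns. Choose column $n$ after the $n$-th query, orthogonal to all queries so far. Choose the columns after the $T$-th orthogonal to all queries and to the output. Then $O^\top$ maps the $n$-th query into $V_{n-1}$. By (11), the $n$-th answer and function value depend only on columns already chosen. Finally, $O^\top y\in V_T$, so the same bound holds. ∎

### 4.2 DIAGONAL PRECONDITIONERS, QUADRATIC COST FUNCTIONS

The preconditioners above are full matrices. A diagonal preconditioner preserves the sign of every partial derivative. On quadratics, this makes (A3) unnecessary for a method that can query random points outside the span.

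**Theorem 9.** *Let $f$ be a quadratic satisfying (A2), with $R$ known. Let the $P_n$ be diagonal and satisfy only (A1). There is a randomized method that makes at most $T$ calls and, with probability at least $9/10$, returns $y$ with*
$$f(y)-f^*=O\big(KLR^2\log^2(2dKT)/T^2\big).$$

*Proof.* Let $Q=\nabla^2f$, and let $\sigma_i\le L$ be the norm of its $i$-th row. These are the equilibration scales of Dauphin et al. (2015). Coordinates with $\sigma_i=0$ always receive zero answers and are left unchanged. For the others, put $\varphi_i(x)=\partial_if(x)/\sigma_i$, so that $|\varphi_i(x)|\le\|x-x^*\|$. For $\xi\sim\mathcal N(0,I)$,
$$\varphi_i(x+\tau\xi)=\varphi_i(x)+\tau\zeta_i,\qquad\zeta_i=(Q\xi)_i/\sigma_i\sim\mathcal N(0,1).$$

*Calibration.* Let $w$ be the answer at $x_0+10R\xi$. With probability at least $3/4$, we have $|\zeta_i+\varphi_i(x_0)/(10R)|\in[0.1,3]$. In that case $|w_i|/(30R)\in[\sigma_i/(30K),\sigma_i]$, whatever the preconditioner. Let $\hat\sigma_i$ be the median of this quantity over $O(\log2d)$ independent draws. By Hoeffding's inequality, with probability at least $0.99$ the matrix $D=\mathrm{diag}(\hat\sigma_i/\sigma_i)$ has entries in $[1/(30K),1]$. Condition on such a calibration.

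*An ideal estimator.* At a point $x'$, draw $\xi$ and an independent uniform $\upsilon\in[0,1)$. Imagine querying $x'\pm\tau\xi$ for every $\tau\in2^{\upsilon+\mathbb Z}$. Almost surely, the two signs in coordinate $i$ agree and are nonzero exactly when $\tau<|\varphi_i(x')/\zeta_i|$. Let $X_i$ be the largest such $\tau$ multiplied by the common sign, or zero if there is none. Then
$$X_i=\varphi_i(x')Z_i,\qquad Z_i=2^{-\upsilon_i}/|\zeta_i|,$$
where $\upsilon_i$ is uniform on $[0,1)$ and independent of $\zeta_i$. Thus $Z_i$ has a universal law, with $\Pr(Z_i>t)\le1/t$.

The median of five independent copies of $Z_i$ has tail at most $10t^{-3}$, and hence a finite second moment. Take the coordinatewise median of five independent copies of $X$, and divide by the mean of that universal median. The result $Y$ satisfies
$$\mathbb EY_i=\varphi_i(x'),\qquad\mathbb EY_i^2=\rho\,\varphi_i(x')^2,$$
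for an absolute constant $\rho\ge1$.

To run $\ell$ iterations, apply this at $x'=x+\epsilon\xi'$, with a fresh standard Gaussian $\xi'$ and $\epsilon=R/(\sqrt d\,\ell^2)$. The vector $\hat g=(\sigma_iY_i)_i$ satisfies
$$\mathbb E\hat g=\nabla f(x),\qquad\mathbb E\|\hat g\|_D^2\le\rho\big(\|\nabla f(x)\|_D^2+\nu^2\big),\qquad\nu=LR/\ell^2.$$
Moreover, $D\hat g=(\hat\sigma_iY_i)_i$ is observable.

*Acceleration.* We use acceleration under strong growth (Vaswani et al., 2019). Let $\alpha_t=t/(2\rho^2L)$, $A_t=\sum_{j\le t}\alpha_j$ and $y_0=z_0=x_0$. With $\hat g_t$ the estimator at $x_t$, set
$$x_t=\frac{A_{t-1}y_{t-1}+\alpha_tz_{t-1}}{A_t},\qquad y_t=x_t-\frac{D\hat g_t}{\rho L},\qquad z_t=z_{t-1}-\alpha_tD\hat g_t.$$
Write $g=\nabla f(x_t)$. Conditionally on the past, smoothness and convexity give
$$\mathbb Ef(y_t)\le f(x_t)-\frac{\|g\|_D^2-\nu^2}{2\rho L},$$
$$A_t(f(x_t)-f^*)-A_{t-1}(f(y_{t-1})-f^*)\le\alpha_t\langle g,z_{t-1}-x^*\rangle.$$
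Let $\Phi_t=A_t(f(y_t)-f^*)+\frac12\|z_t-x^*\|^2_{D^{-1}}$. Expanding the square and using $\rho\alpha_t^2\le A_t/(\rho L)$, we obtain $\mathbb E\Phi_t\le\mathbb E\Phi_{t-1}+A_t\nu^2/(\rho L)$. Hence $\mathbb E\Phi_t\le16KR^2$ for $t\le\ell$. By Markov's inequality, $f(y_\ell)-f^*=O(KLR^2/\ell^2)$ with probability at least $0.95$.

*A finite grid suffices.* Since $\|y_t-x_t\|\le2\rho\|z_t-z_{t-1}\|$, we have $\|x_t-x^*\|\le(1+4\rho\ell)\max_j\|z_j-x^*\|$. Therefore $\mathbb E\|x_t-x^*\|^2=O(\ell^3KR^2)$. For $0<p<1$, we also have
$$\Pr(|\varphi_i(x')|\le\epsilon p)\le p,\qquad\Pr(Z_i\notin[p,1/p])\le3p.$$
By a union bound, with probability at least $0.99$ every $|X_i|$ in the run lies in $[R/\Gamma,R\Gamma]$, for some $\Gamma=(2d\ell K)^{O(1)}$. On this event, querying only the values of $\tau$ in that interval reproduces the ideal run.

The total number of calls is $O(\ell\log(2d\ell K))$. Choose the largest admissible $\ell$, and return $x_0$ if there is none. ∎

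After a rescaling, Theorem 9 covers adversarial coordinatewise relative errors of any fixed level below one, including floating-point rounding of the gradient with unbounded exponent range.

## 5 CONCLUSIONS

A bounded monotone preconditioner permits Nesterov's rate up to a polylogarithmic factor, even when it is unknown, adversarial and visible only through its action on queried gradients. For full matrices and linear-span methods, the growth rate $1/T$ allowed by the PA-SGD assumptions is critical. The factor $1+\eta T$ cannot be replaced by a smaller power that is valid for all $K$.

These results concern exact gradients. They do not show that the PA-SGD recursion itself is accelerated, and the constants in Theorem 7 are far too large for practical use. We leave open whether its logarithmic factor can be removed, the exact power of $1+\eta T$ for fixed $K$, the optimal rate with stochastic gradients, and whether Theorem 9 extends beyond quadratics.

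## REFERENCES

*A Preconditioned Accelerated Stochastic Gradient Descent Algorithm.* Manuscript (the PA-SGD paper).

S. Bonettini, F. Porta, V. Ruggiero. A variable metric forward-backward method with extrapolation. *SIAM J. Sci. Comput.*, 2016.

Y. Dauphin, H. de Vries, Y. Bengio. Equilibrated adaptive learning rates for non-convex optimization. *NeurIPS*, 2015.

J. Duchi, E. Hazan, Y. Singer. Adaptive subgradient methods for online learning and stochastic optimization. *JMLR*, 2011.

D. Dvinskikh et al. Accelerated consensus and decentralized optimization over slowly varying networks. arXiv:2609.33824, 2026.

A. Ene, H. Nguyen, A. Vladu. Adaptive gradient methods for constrained convex optimization and variational inequalities. *AAAI*, 2021.

H. Helson, G. Szegő. A problem in prediction theory. *Ann. Mat. Pura Appl.*, 1960.

D. Kim, J. Fessler. Optimizing the efficiency of first-order methods for decreasing the gradient of smooth convex functions. *J. Optim. Theory Appl.*, 2021.

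A. Knyazev, I. Lashuk. Steepest descent and conjugate gradient methods with variable preconditioning. *SIAM J. Matrix Anal. Appl.*, 2007.

N. Kornilov et al. Intermediate gradient methods with relative inexactness. arXiv:2310.00506, 2023.

D. Kovalev. Optimal projection-free adaptive SGD for matrix optimization. arXiv:2604.02505, 2026.

H. Lin, J. Mairal, Z. Harchaoui. A universal catalyst for first-order optimization. *NeurIPS*, 2015.

D. Metelev, A. Rogozin, D. Kovalev, A. Gasnikov. Is consensus acceleration possible in decentralized optimization over slowly time-varying networks? arXiv:2301.11817, 2023.

R. Monteiro, B. Svaiter. An accelerated hybrid proximal extragradient method for convex optimization and its implications to second-order methods. *SIAM J. Optim.*, 2013.

Y. Nesterov. *Introductory Lectures on Convex Optimization.* Kluwer, 2004.

S. Reddi, S. Kale, S. Kumar. On the convergence of Adam and beyond. *ICLR*, 2018.

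A. Vasin et al. On solving minimization and min-max problems by first-order methods with relative error in gradients. arXiv:2503.06628, 2025.

A. Vasin, A. Gasnikov. Applying potential theory to lower bounds for gradient methods with a relative error oracle. arXiv:2611.38643, 2026.

S. Vaswani, F. Bach, M. Schmidt. Fast and faster convergence of SGD for over-parameterized models and an accelerated perceptron. *AISTATS*, 2019.
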